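# A Short Proof of the Optimal Bounds for Validation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Jaworski's optimal bounds for Validation with a 0-1 valued loss function. The one-sided and the two-sided bound follow from a single lemma, which compares an exponential function with a straight line. No derivative is computed, and the range of the generalization error is not divided into intervals. The two-sided bound is obtained for every sample size $m$ and accuracy $\varepsilon<1$ with $2m\varepsilon\ge 1$, which is exactly the range in which it is true.

**Keywords:** validation, hold-out estimate, binomial distribution, coverage probability, likelihood ratio

## 1. Introduction

Validation estimates the generalization error $\mathcal E(f)$ of a classifier $f$ by its empirical error $\mathcal E_{\mathbf z}(f)$ on a test sample. For a 0-1 valued loss function, the main result of Jaworski [4, Theorems 3.1 and 3.2] identifies the least $\delta$ for which one can guarantee

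$$\mathrm P\big(\mathcal E(f)-\mathcal E_{\mathbf z}(f)>\varepsilon\big)<\delta,$$

and the least $\delta$ for which one can guarantee

$$\mathrm P\big(|\mathcal E(f)-\mathcal E_{\mathbf z}(f)|>\varepsilon\big)<\delta .$$

The proof in [4], like the later arguments in [1, 2, 3], studies the shape of the probability as a function of $\mathcal E(f)$ between its jumps. We use one change of measure instead, adapting a classical device from hypothesis testing [5]. We prove both theorems in full, including the strictness of the inequalities, and no cited result is used in the proofs.

Section 2 fixes the notation and Section 3 contains the proofs. In Section 4 we compare them with the earlier ones.

## 2. Basic definitions

Let $\rho$ be a probability measure on $X\times Y$, where $X$ consists of examples and $Y$ of decisions, and let $V:Y\times Y\to\{0,1\}$ be a loss function. A classifier $f=f_{\mathbf z_1}$ is learned from a sample $\mathbf z_1$. It is tested on a sample $\mathbf z_2=((x_1,y_1),\dots,(x_m,y_m))$, whose elements are drawn from $\rho$ independently of each other and of $\mathbf z_1$. Its *generalization error* and *empirical error* are

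$$\mathcal E(f)=\int V(y,f(x))\,d\rho(x,y),\qquad \mathcal E_{\mathbf z_2}(f)=\frac1m\sum_{i=1}^m V(y_i,f(x_i)).$$

Given $\mathbf z_1$, the number of mistakes $S=m\mathcal E_{\mathbf z_2}(f)$ is binomial with parameter $p=\mathcal E(f)$:

$$\mathrm P_p(S=i)=\binom mi p^i(1-p)^{m-i},\qquad E_pS=mp .$$

A bound is required to hold for every learning problem and every algorithm. This is the same as requiring it under $\mathrm P_p$ for every $p\in[0,1]$. Indeed, a strict bound valid for all $p$ survives averaging over $\mathbf z_1$. Conversely, every $p$ occurs: take the misclassification loss, a classifier that always answers 0, and a binary decision equal to 1 with probability $p$.

Since the two errors never differ by more than 1, we assume $0<\varepsilon<1$. We write

$$p_k=\varepsilon+\frac km\qquad\text{for } k=0,1,2,\dots$$

Note that $p_k<1$ exactly when $k<m(1-\varepsilon)$.

## 3. Optimal bounds for 0-1 loss function

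Suppose that the outcomes outside some interval lie, on average, below the mean. The lemma says that lowering $p$ makes it more likely that one of them occurs.

**Lemma 3.1.** Let $0<q<p<1$, let $a<b$ be real numbers, and put $B=\{S\notin[a,b]\}$ and $\beta=\mathrm P_p(B)$. If

$$D:=E_p\big[(S-mp)\mathbf 1_B\big]\le 0,$$

then $\mathrm P_q(B)\ge\beta$. The inequality is strict when $0<\beta<1$.

**Proof:**
We have $\mathrm P_q(S=i)=L(i)\,\mathrm P_p(S=i)$, where

$$L(x)=\Big(\frac qp\Big)^{x}\Big(\frac{1-q}{1-p}\Big)^{m-x}$$

is a decreasing exponential function of $x\in\mathbb R$. Let $\ell(x)=c(x-mp)+d$ be the line that agrees with $L$ at $a$ and $b$, so that $c<0$. By strict convexity, $L\le\ell$ on $[a,b]$ and $L>\ell$ elsewhere. Hence

$$\big(L(S)-\ell(S)\big)(\mathbf 1_B-\beta)\ge0 .$$

Both $S-mp$ and $\mathbf 1_B-\beta$ have mean zero under $\mathrm P_p$, so taking expectations gives

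$$\mathrm P_q(B)-\beta=E_p\big[L(S)(\mathbf 1_B-\beta)\big]\ \ge\ E_p\big[\ell(S)(\mathbf 1_B-\beta)\big]=cD\ \ge\ 0 .$$

If $0<\beta<1$, the product above is positive on $B$, which has positive probability. The first inequality is then strict. □

**Theorem 3.1.** The least $\delta$ for which the bound

$$\mathrm P\big(\mathcal E(f_{\mathbf z_1})-\mathcal E_{\mathbf z_2}(f_{\mathbf z_1})>\varepsilon\big)<\delta\tag{1}$$

always holds is

$$\delta_1=\max_{0\le k<m(1-\varepsilon)}\ \sum_{i=0}^k\binom mi p_k^i(1-p_k)^{m-i}.$$

**Proof:**
Fix $p$. The event in (1) is $B=\{S\notin[mp-m\varepsilon,\,m]\}$. As $\delta_1>0$, we may assume that $\beta=\mathrm P_p(B)>0$. Then $0<p<1$, and $\beta<1$ because $B$ excludes $S=m$. Let $k\ge0$ be the largest integer with $k<mp-m\varepsilon$, so that $p_k<p$ and $B=\{S\le k\}$. Since $S<mp$ on $B$, Lemma 3.1 gives $\beta<\mathrm P_{p_k}(S\le k)\le\delta_1$.

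Conversely, let $k$ attain the maximum. For $p$ slightly above $p_k$ we have $B=\{S\le k\}$. Thus $\mathrm P_p(B)\to\delta_1$ as $p\downarrow p_k$, and no smaller $\delta$ works. □

In the two-sided case $D$ can have either sign, but symmetry allows us to choose it.

**Theorem 3.2.** Let $2m\varepsilon\ge1$. The least $\delta$ for which the bound

$$\mathrm P\big(|\mathcal E(f_{\mathbf z_1})-\mathcal E_{\mathbf z_2}(f_{\mathbf z_1})|>\varepsilon\big)<\delta\tag{2}$$

always holds is

$$\delta_2=\max_{0\le k<m(1-\varepsilon)}\Bigg(\sum_{i=0}^k\binom mi p_k^i(1-p_k)^{m-i}+\sum_{i=k+\lfloor 2m\varepsilon\rfloor+1}^m\binom mi p_k^i(1-p_k)^{m-i}\Bigg).$$

**Proof:**
The expression in parentheses is $\mathrm P_{p_k}(C_k)$, where

$$C_k=\{S\le k\}\cup\{S>k+2m\varepsilon\}.$$

Fix $p$. The event in (2) is $B=\{S\notin[mp-m\varepsilon,\,mp+m\varepsilon]\}$. As $\delta_2>0$, we may assume that $\beta=\mathrm P_p(B)>0$. Then $0<p<1$, and $\beta<1$ because the integer nearest to $mp$ is within $\frac12\le m\varepsilon$ of it.

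Replacing $(S,p)$ by $(m-S,1-p)$ preserves $\beta$ and changes the sign of $D=E_p[(S-mp)\mathbf 1_B]$. So we may assume that $D\le0$. Then $B$ cannot consist only of outcomes above the mean, and hence there is a largest integer $k\ge0$ with $k<mp-m\varepsilon$. We have $p_k<p$, and $B\subseteq C_k$ because $mp+m\varepsilon>k+2m\varepsilon$. Lemma 3.1 gives

$$\beta<\mathrm P_{p_k}(B)\le\mathrm P_{p_k}(C_k)\le\delta_2 .$$

Conversely, let $k$ attain the maximum and put $p=p_k+\eta/m$. For all small $\eta>0$ we have $p<1$ and

$$B=\{S<k+\eta\}\cup\{S>k+2m\varepsilon+\eta\}=C_k .$$

Thus $\mathrm P_p(B)\to\delta_2$ as $\eta\downarrow0$, and no smaller $\delta$ works. □

**Remark 3.1.** Theorem 3.2 of [4] assumes $m\ge 1+\frac1{4\varepsilon^2}$. This implies our assumption, since $1+\frac1{4\varepsilon^2}\ge\frac1\varepsilon$. Our assumption cannot be weakened. If $2m\varepsilon<1$, then $\delta_2=1$, and the probability in (2) equals 1 at $p=\frac1{2m}$. So $\delta_2$ is still the supremum of that probability, but the strict bound fails.

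## 4. Remarks

In [4] the two-sided bound is proved by cutting $[0,1]$ at all points $\frac km\pm\varepsilon$ and showing that the probability is convex on each piece. This requires locating the inflection points of every $p^i(1-p)^{m-i}$, which is where the condition on $m$ comes from. The values on the two sides of each cut are then compared.

The closest later work is that of Chen [1, Theorem 1]. It uses the same cuts but replaces convexity by unimodality of $p\mapsto\mathrm P_p(a\le S\le b)$. Unimodality is proved by differentiating the sum, telescoping it and finding where the derivative changes sign, with separate cases for windows that reach $0$ or $m$. The method is generalized in [2, 3], and Wang [6] also computes worst-case coverage for binomial confidence intervals. Chen's results impose no condition on $m$, so we claim no novelty for dropping that condition from the formula for the supremum.

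The proof in Section 3 needs no partition, no identity for binomial coefficients and no separate boundary cases. The sign of $D$ tells us in which direction to move $p$, and it also guarantees that a point $p_k$ lies in that direction. The inclusion $B\subseteq C_k$ lets us ignore any cut $\frac lm-\varepsilon$ passed on the way. The only inequality from analysis is the convexity of the exponential function, and it yields the strictness of the bounds as well.

Comparing an exponential likelihood ratio with a line is not our idea. It is the Neyman–Pearson argument behind unbiased two-sided tests in exponential families [5, Section 4.2]. Lemma 3.1 is a form of that argument with $D\le0$ in place of the unbiasedness condition $D=0$, and it expresses the known unimodality without a derivative. Our contribution is the direct passage from this comparison to the optimal bounds.

The same argument also gives Chen's theorem, which allows prior knowledge $p\in[u,v]$. That theorem says that $\mathrm P_p(|S-mp|\ge m\varepsilon)$ attains its maximum over $[u,v]$ at $u$, at $v$, or at a point $\frac km\pm\varepsilon$. Since $L=\ell$ at $a$ and $b$, the weak inequality of Lemma 3.1 holds also for $B=\{|S-mp|\ge m\varepsilon\}$. We may assume $\mathrm P_p(B)>0$ and, after reflecting $S$, $p$ and $[u,v]$ if necessary, $D\le0$. Let $k\ge0$ be the largest integer with $p_k\le p$, and put $q=\max(u,p_k)\le p$. Then

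$$\mathrm P_p(B)\le\mathrm P_q(B)\le\mathrm P_q\big(|S-mq|\ge m\varepsilon\big),$$

and $q$ is one of the listed points.

## References

[1] Chen, X.: Exact computation of minimum sample size for estimation of binomial parameters, arXiv:0707.2113, 2007.

[2] Chen, X.: Coverage probability of random intervals, arXiv:0707.2814, 2007.

[3] Chen, X., Chen, Z.: Exact sample size methods for estimating parameters of discrete distributions, arXiv:1211.1912, 2012.

[4] Jaworski, W.: Bounds for Validation, *Fundamenta Informaticae*, **70**(3), 2006, 261–275.

[5] Lehmann, E. L., Romano, J. P.: *Testing Statistical Hypotheses*, 3rd ed., New York: Springer, 2005.

[6] Wang, H.: Exact confidence coefficients of confidence intervals for a binomial proportion, *Statistica Sinica*, **17**, 2007, 361–368.
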